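\documentclass[leqno]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{example}{Example}[section]

\title{Block diagonal dominance with the best norm: an exact formula and
minimal eigenvalue inclusion sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether a matrix is block diagonally dominant in the sense of~\cite{ELN} depends
on the norm. We give an exact formula for the infimum of the dominance constant
over all norms, in terms of spectral radii of products of blocks. It covers one
common norm as well as one norm per block row. In both settings it is undecidable
whether a symmetric block tridiagonal matrix with three block rows is
(non-strictly) dominant for some choice of norms. With one norm per block row, we
show that inner product norms are within a sharp factor $\sqrt2$ of the optimum
for block tridiagonal matrices. In the same setting, for almost every matrix the
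intersection of the block Gershgorin sets over all norms is the closure of the set
of eigenvalues of an explicit family of block cyclic matrices. We compute this
intersection for a $6\times6$ matrix for which it is not semialgebraic.
\end{abstract}

\section{Introduction}

Block diagonal dominance replaces the blocks of a matrix by their norms, and draws
conclusions about the matrix from the resulting array of numbers. Echeverr\'ia,
Liesen and Nabben~\cite{ELN} used the condition
\begin{equation}\label{eq:dom}
\sum_{j\neq i}\|A_{ii}^{-1}A_{ij}\|\le 1,\quad\text{for $i=1,\dots,n$,}
\end{equation}
taken from~\cite{Benzi}, to bound the inverses of block tridiagonal matrices and
to tighten the eigenvalue inclusion sets of Feingold and Varga~\cite{FV}. Their
results hold for every submultiplicative norm, and their experiments use the
$2$-norm. This leaves the choice of the norm open. Which matrices satisfy
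\eqref{eq:dom} strictly for \emph{some} norm, and which points lie in the
inclusion sets for \emph{all} norms?

Conditions of the form \eqref{eq:dom} go back to Robert~\cite{Robert}; see
also~\cite[Chapter~6]{VargaBook}. Varga~\cite{Varga70} considered the intersection
over all norms of related sets, defined by the norm of the whole block Jacobi
matrix, and Krautstengl and Varga~\cite{KV,VK} proved sharpness results for its
boundary. The infimum of the \emph{largest} block norm is known to be a
(constrained) joint spectral radius~\cite{RS,BW,PEDJ}. For Hilbert space norms,
a theory of joint similarity into operator balls is developed in~\cite{SSS} and
the work cited there. To our knowledge, the infimum of the row sums in
\eqref{eq:dom} over all norms has not been determined.

We determine it in Section~\ref{s:formula}. The result says that there are only
two obstructions to strict dominance: the spectral radius of a product is at most
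the product of the norms, and a geometric mean is at most the arithmetic mean. For
block tridiagonal matrices we then study the optimal block norms, the loss caused
by using inner product norms, and decidability (Section~\ref{s:tridiag}). Finally,
we show that the classical sharpness theorem for minimal Gershgorin sets does not
extend to blocks, and we prove a replacement (Section~\ref{s:eig}). We write
$\rho(\cdot)$ for the spectral radius and $\|\cdot\|_2$ for the Euclidean vector
norm and the matrix norm induced by it.

\section{A formula for the optimal dominance constant}\label{s:formula}

We treat two ways of choosing the norm. One can use a single matrix norm, as
in~\cite{ELN}, or a separate vector norm for each block row, as in~\cite{FV}.

\begin{definition}\label{def:delta}
Let $n\ge2$, and let
\begin{equation}\label{eq:A}
A=[A_{ij}],\quad A_{ij}\in\mathbb C^{m\times m},\quad i,j=1,\dots,n.
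\end{equation}
Suppose that the $A_{ii}$ are nonsingular, and put $J_{ij}=A_{ii}^{-1}A_{ij}$ for
$i\ne j$. For a tuple $\phi=(\phi_1,\dots,\phi_n)$ of norms on $\mathbb C^m$ let
\[
\|J_{ij}\|_\phi=\max_{x\neq0}\frac{\phi_i(J_{ij}x)}{\phi_j(x)},\qquad
d_\phi(A)=\max_i\sum_{j\ne i}\|J_{ij}\|_\phi .
\]
The \emph{optimal dominance constants} of $A$ are
\[
\delta(A)=\inf_\phi d_\phi(A),\qquad
\delta_c(A)=\inf_{\|\cdot\|}\,\max_i\sum_{j\neq i}\|J_{ij}\|,
\]
where the second infimum is over all submultiplicative norms on
$\mathbb C^{m\times m}$.
\end{definition}

Thus \eqref{eq:dom} holds strictly for some norm if and only if $\delta_c(A)<1$.
The condition $\delta(A)<1$ also implies that $A$ is nonsingular, since
$d_\phi(A)$ bounds the block Jacobi matrix in the norm $\max_i\phi_i(x_i)$. For
$m=1$ it says that $A$ is a nonsingular H-matrix. In this section and the next,
all diagonal blocks are assumed to be nonsingular.

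An \emph{edge} is a pair $(i,j)$ with $i\neq j$, and a \emph{word} $w$ is a finite
sequence of edges of length $|w|\ge1$. A word
$(i_1,i_2)(i_2,i_3)\cdots(i_\ell,i_{\ell+1})$ is a \emph{walk} from $i_1$ to
$i_{\ell+1}$, and it is \emph{closed} if $i_{\ell+1}=i_1$. We denote by $J_w$ the
product of the $J_{ij}$ along $w$, from left to right, and we use the same notation
for other matrices or numbers indexed by edges.

The construction of norms rests on the following combination of theorems of Rota
and Strang~\cite{RS} and of Berger and Wang~\cite{BW}.

\begin{theorem}\label{t:BW}
Let $\mathcal M\subset\mathbb C^{k\times k}$ be finite, and suppose that every
product of elements of $\mathcal M$ has spectral radius at most $1$. Then for each
$\theta>1$ there is an induced matrix norm with $\|M\|\le\theta$ for all
$M\in\mathcal M$.
\end{theorem}

The next lemma is a weighted version of this theorem. Its part (a) is a form of the
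known result for products constrained by a graph~\cite{Koz14,PEDJ}.

\begin{lemma}\label{l:norms}
Let $\varepsilon>0$, and let a number $b_{ij}\ge0$ be given for each edge.
\begin{itemize}
\item[(a)] If $\rho(J_w)\le b_w$ for all closed walks $w$, then there is a tuple
$\phi$ with $\|J_{ij}\|_\phi\le b_{ij}+\varepsilon$ for all edges.
\item[(b)] If $\rho(J_w)\le b_w$ for all words $w$, then there is an induced matrix
norm with $\|J_{ij}\|\le b_{ij}+\varepsilon$ for all edges.
\end{itemize}
\end{lemma}

\begin{proof}
Put $c_{ij}=b_{ij}+\varepsilon/2$, and choose $\theta>1$ with
$\theta c_{ij}\le b_{ij}+\varepsilon$ for all edges. Part (b) is
Theorem~\ref{t:BW} for the matrices $J_{ij}/c_{ij}$.

For (a) let $M_{ij}=e_ie_j^T\otimes J_{ij}/c_{ij}$, where $e_1,\dots,e_n$ are the
unit vectors of $\mathbb C^n$. The product $M_w$ is nilpotent unless $w$ is a
closed walk, and in that case $\rho(M_w)=\rho(J_w)/c_w\le1$. Hence there is a norm
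$\nu$ on $\mathbb C^{nm}$ with $\nu(M_{ij}y)\le\theta\nu(y)$ for all $y$. The norms
$\phi_i(x)=\nu(e_i\otimes x)$ satisfy
$\phi_i(J_{ij}x)=c_{ij}\,\nu(M_{ij}(e_j\otimes x))\le\theta c_{ij}\phi_j(x)$.
\end{proof}

Now let $\Gamma=(w_1,\dots,w_s)$ be a nonempty list of words, with repetitions
allowed. Let $N_{ij}$ be the total number of occurrences of the edge $(i,j)$ in
$\Gamma$, and put $N_i=\sum_jN_{ij}$ and $N=\sum_iN_i$. We define
\begin{equation}\label{eq:v}
\kappa(\Gamma)=\prod_{N_{ij}>0}\Big(\frac{N_i}{N_{ij}}\Big)^{N_{ij}},\qquad
v_\Gamma(A)=\Big(\kappa(\Gamma)\prod_{r=1}^s\rho(J_{w_r})\Big)^{1/N}.
\end{equation}
For a list with one word $w$ we write $\kappa(w)$ and $v_w(A)$. We have
$\log\kappa(\Gamma)=H([N_{ij}])$ for the entropy function
\[
H(x)=\sum_i x_i\log x_i-\sum_{i\neq j}x_{ij}\log x_{ij},\qquad
x_i=\sum_{j\ne i}x_{ij},
\]
where $0\log0=0$. On nonnegative arrays $H$ is continuous and positively
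homogeneous of degree one. We can now state the main result.

\begin{theorem}\label{t:main}
Every matrix as in Definition~\ref{def:delta} satisfies
\begin{align}
\delta(A)&=\sup\{v_\Gamma(A):\ \Gamma\text{ is a list of closed walks}\},
\label{eq:main1}\\
\delta_c(A)&=\sup\{v_\Gamma(A):\ \Gamma\text{ is a list of words}\}.
\label{eq:main2}
\end{align}
\end{theorem}

\begin{proof}
Let $v$ be the supremum in \eqref{eq:main1}. Take a tuple $\phi$ and a list
$\Gamma$ of closed walks. For each row with $N_i>0$, the inequality between the
weighted geometric and arithmetic means gives
\[
\prod_{j:\,N_{ij}>0}\Big(\frac{N_i}{N_{ij}}\|J_{ij}\|_\phi\Big)^{N_{ij}/N_i}
\le\sum_{j\ne i}\|J_{ij}\|_\phi\le d_\phi(A).
\]
Each $\rho(J_{w_r})$ is at most the product of the $\|J_{ij}\|_\phi$ along $w_r$.
Therefore $v_\Gamma(A)^N\le\prod_id_\phi(A)^{N_i}=d_\phi(A)^N$, which shows
$v\le\delta(A)$.

For the converse fix $d>v$. Let $\mathcal P$ be the compact set of arrays
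$p_{ij}\ge0$ with $\sum_{j\ne i}p_{ij}=1$ for all $i$. We claim that some
$p\in\mathcal P$ satisfies
\begin{equation}\label{eq:claim}
\rho(J_w)\le d^{|w|}p_w\quad\text{for all closed walks $w$.}
\end{equation}
Each of these conditions defines a closed subset of $\mathcal P$. It therefore
suffices to satisfy them for $w$ in a finite nonempty set $W$, and we may assume
that $\rho(J_w)>0$ for $w\in W$. The functions
\[
f_w(p)=\log\rho(J_w)-|w|\log d-\log p_w,\qquad w\in W,
\]
are finite and convex on the convex set $\mathcal P^+$ of positive arrays in
$\mathcal P$. Suppose that no $p\in\mathcal P^+$ makes all of them negative. By the
theorem of the alternative for convex inequalities~\cite{FGH}, there are then
numbers $\alpha_w\ge0$, not all zero, with $\sum_w\alpha_wf_w\ge0$ on
$\mathcal P^+$. Let $x_{ij}(\alpha)=\sum_w\alpha_wN_{ij}(w)$, where $N_{ij}(w)$
counts the edge $(i,j)$ in $w$. Letting $p_{ij}\to x_{ij}(\alpha)/x_i(\alpha)$ in
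all rows with $x_i(\alpha)>0$, we obtain
\[
F(\alpha):=\frac{H(x(\alpha))+\sum_w\alpha_w\log\rho(J_w)}{\sum_w\alpha_w|w|}
\ge\log d .
\]
On the nonzero nonnegative vectors $F$ is continuous and invariant under positive
scaling. At an integer vector $\alpha$ it equals $\log v_\Gamma(A)$, where $\Gamma$
contains $\alpha_w$ copies of each $w$. Hence $F\le\log v<\log d$ everywhere. This
contradiction proves \eqref{eq:claim}.

Lemma~\ref{l:norms}(a) with $b_{ij}=d\,p_{ij}$ now gives
$\delta(A)\le d+(n-1)\varepsilon$ for every $\varepsilon>0$, and \eqref{eq:main1}
follows. For \eqref{eq:main2} we replace closed walks by words, tuples by
submultiplicative norms, and part (a) of the lemma by part (b). Nothing else in
the argument changes.
\end{proof}

The second half of the proof is a duality argument of the kind used in geometric
programming~\cite{DPZ}. For $m=1$, formula \eqref{eq:main1} is a form of the
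classical entropy variational principle for the Perron root of $[\,|J_{ij}|\,]$.

\begin{corollary}\label{c:cont}
We have $\delta\le\delta_c$, and both functions are continuous on the set of
matrices with nonsingular diagonal blocks.
\end{corollary}

\begin{proof}
Closed walks are words. Each of the two functions is an infimum of continuous
functions by definition, and a supremum of continuous functions by
Theorem~\ref{t:main}.
\end{proof}

\begin{example}\label{ex:closed}{\rm
For $n=2$, every list of closed walks has $\kappa(\Gamma)=1$, and
$v_\Gamma(A)=\rho(J_{12}J_{21})^{1/2}=\delta(A)$.

Next let $A$ be Hermitian with positive definite diagonal blocks. Put
$c_{ij}=\|A_{ii}^{-1/2}A_{ij}A_{jj}^{-1/2}\|_2$ for $i\ne j$, and $c_{ii}=0$. Then
$\delta(A)=\rho([c_{ij}])$. Indeed, for $y>0$ the norms
$\|A_{ii}^{1/2}x\|_2/y_i$ give the block norms $c_{ij}y_j/y_i$, so that
$\delta(A)\le\rho([c_{ij}])$. Conversely, the block norms $b_{ij}$ of any tuple
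$\phi$ satisfy $b_{ij}b_{ji}\ge\rho(J_{ij}J_{ji})=c_{ij}^2$. For $y\ge0$ with
$\|y\|_2=1$ this gives
$\sum c_{ij}y_iy_j\le\frac12\sum(b_{ij}y_i^2+b_{ji}y_j^2)\le d_\phi(A)$.
}\end{example}

\begin{example}\label{ex:lists}{\rm
Single closed walks do not always suffice in \eqref{eq:main1}. Let $n=3$,
$J_{12}=J_{32}=I$, $J_{21}={\rm diag}(1,0)$, $J_{23}={\rm diag}(0,1)$ and
$J_{13}=J_{31}=0$. A closed walk through both $1$ and $3$ has $v_w(A)=0$, and every
other closed walk has $v_w(A)=1$. The list of the two walks $2\to1\to2$ and
$2\to3\to2$ has $\kappa(\Gamma)=4$ and $v_\Gamma(A)=\sqrt2$.
}\end{example}

This effect is caused by common invariant subspaces. We call $A$
\emph{algebraically irreducible} if, for all $i$ and $j$, the products $J_w$ over
the walks from $i$ to $j$ span $\mathbb C^{m\times m}$. For $m=1$ this is ordinary
irreducibility.

For $n\ge3$, an example is the block tridiagonal matrix whose three block diagonals
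consist of identity matrices, except that $A_{21}={\rm diag}(1,\dots,m)$ and
$A_{23}$ is the cyclic shift. These two matrices are nonsingular and generate the
algebra $\mathbb C^{m\times m}$. That $m^2$ given products are linearly independent
means that a polynomial in the entries of the $J_{ij}$ does not vanish. Hence, for
$n\ge3$ and any nonsingular diagonal blocks, almost every choice of the
off-diagonal blocks gives an algebraically irreducible matrix.

For such matrices the walks of a list can be joined. We use the connecting-word
argument of Feng~\cite{Feng}.

\begin{lemma}\label{l:single}
If $n=2$, or if $A$ is algebraically irreducible, then $\delta(A)=\sup_wv_w(A)$,
where $w$ runs through the closed walks.
\end{lemma}

\begin{proof}
The case $n=2$ is in Example~\ref{ex:closed}. Otherwise fix, for all $i,j$, a
finite set $U_{ij}$ of walks from $i$ to $j$ whose products span
$\mathbb C^{m\times m}$. For $X,Y\neq0$ the linear maps $Z\mapsto XZY$ and
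$Z\mapsto{\rm tr}(XZ)$ are nonzero. By compactness there is a $c>0$ with
\[
\max_{u\in U_{ij}}\|XJ_uY\|_2\ge c\|X\|_2\|Y\|_2,\qquad
\max_{u\in U_{ij}}|{\rm tr}(XJ_u)|\ge c\|X\|_2
\]
for all $X,Y,i,j$. Let $\Gamma=(w_1,\dots,w_s)$ be a list of closed walks with
$v_\Gamma(A)>0$, and let $q\ge1$. Using the first inequality $s-1$ times and then
the second, we choose walks $u_1,\dots,u_s$ from the sets $U_{ij}$ such that
$w(q)=w_1^qu_1w_2^qu_2\cdots w_s^qu_s$ is a closed walk and
\[
m\,\rho(J_{w(q)})\ge|{\rm tr}\,J_{w(q)}|\ge c^s\prod_r\|J_{w_r}^q\|_2
\ge c^s\prod_r\rho(J_{w_r})^q .
\]
The edge counts of $w(q)$ are $qN_{ij}+O(1)$. Continuity and homogeneity of $H$
give $\liminf_{q\to\infty}v_{w(q)}(A)\ge v_\Gamma(A)$, and the assertion follows
from \eqref{eq:main1}.
\end{proof}

\section{Optimal norms for block tridiagonal matrices}\label{s:tridiag}

In this section $A_{ij}=0$ for $|i-j|>1$. The decay factors $\tau_{i,t}$ and
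$\omega_{i,t}$ of~\cite[Section~2]{ELN} are computed from the norms of the blocks
$J_{i,i\pm1}$. We first show that the optimal values of these block norms are
unique if, as in~\cite{ELN}, the blocks next to the diagonal are nonsingular. The
proof uses geometric means, as in Kingman's convexity theorem~\cite{Kingman}.

\begin{theorem}\label{t:unique}
Let $A$ be block tridiagonal, with $A_{ij}$ nonsingular for $|i-j|\le1$. Then there
are numbers $b^*_{ij}>0$, $|i-j|=1$, such that
$\|J_{ij}\|_{\phi^{(k)}}\to b^*_{ij}$ for every sequence of tuples with
$d_{\phi^{(k)}}(A)\to\delta(A)$.
\end{theorem}

\begin{proof}
The block norms along such sequences are bounded. Let $b$ and $b'$ be accumulation
points of the arrays of block norms, for the same or for different sequences. Both
satisfy the hypothesis of Lemma~\ref{l:norms}(a) and have row sums at most
$\delta(A)$. Both are positive for $|i-j|=1$, since
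$b_{ij}b_{ji}\ge\rho(J_{ij}J_{ji})>0$.

Suppose that $b\ne b'$. The matrix $C$ with entries $c_{ij}=(b_{ij}b'_{ij})^{1/2}$
and zero diagonal is irreducible. Its row sums are at most $\delta(A)$, and at
least one is smaller. Hence $\rho(C)<\delta(A)$. If $y>0$ is a Perron vector of
$C$, then the numbers $c_{ij}y_j/y_i$ satisfy the hypothesis of
Lemma~\ref{l:norms}(a) and have row sums $\rho(C)$. This gives
$\delta(A)\le\rho(C)$, a contradiction.
\end{proof}

If in addition $\delta(A)<1$, the factors $\tau_{i,t}$ and $\omega_{i,t}$ formed
from these block norms therefore have limits which depend only on $A$.

In computations one prefers inner product norms $\phi_i(x)=\|R_ix\|_2$. This
amounts to using the $2$-norm after a block diagonal similarity transformation. Let
$\delta_2(A)$ be the infimum of $d_\phi(A)$ over such tuples. John's ellipsoid
theorem gives $\delta_2(A)\le\sqrt m\,\delta(A)$; cf.~\cite[Theorem~3.1]{PEDJ}. In
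the tridiagonal case the loss is bounded independently of $m$ and $n$. For the
upper bound we adapt an argument of Blondel, Nesterov and Theys~\cite{BNT}. For the
lower bound we use a pair of rank one matrices known from the theory of a single
common inner product~\cite{AS}, and show that $n$ different inner products do
asymptotically no better.

\begin{theorem}\label{t:sqrt2}
Every block tridiagonal $A$ satisfies
$\delta(A)\le\delta_2(A)\le\sqrt2\,\delta(A)$. No constant smaller than $\sqrt2$
is valid for all $n$, even if $m=2$.
\end{theorem}

\begin{proof}
Take any tuple $\phi$. Put $K_{ij}=J_{ij}/\|J_{ij}\|_\phi$ if $J_{ij}\ne0$, and
$K_{ij}=0$ otherwise. The products $K_w$ along walks are uniformly bounded, and at
most $2^\ell$ walks of length $\ell$ starting at $i$ have $K_w\neq0$. For
$\theta>2$ the series
\[
X_i=I+\sum_{\text{walks $w$ from $i$}}\theta^{-|w|}K_wK_w^H
\]
therefore converges, and $X_i=I+\theta^{-1}\sum_{j\neq i}K_{ij}X_jK_{ij}^H$. It
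follows that $\|X_i^{-1/2}K_{ij}X_j^{1/2}\|_2\le\sqrt\theta$. The norms
$\|X_i^{-1/2}x\|_2$ thus show that $\delta_2(A)\le\sqrt\theta\,d_\phi(A)$, which
proves the upper bound.

For the sharpness let $m=2$, $u_\pm=[1,\pm1]^T$, and
\[
A_{ii}=I,\qquad A_{i,i+1}=\tfrac12u_+e_1^T,\qquad A_{i+1,i}=\tfrac12u_-e_2^T .
\]
The maximum norm shows that $\delta(A)\le1$. Let $\phi_i(x)=\|R_ix\|_2$ and
$\phi_i^*(y)=\|y^TR_i^{-1}\|_2$. Then
\[
\|J_{i,i+1}\|_\phi=\tfrac12\phi_i(u_+)\phi^*_{i+1}(e_1),\qquad
\|J_{i+1,i}\|_\phi=\tfrac12\phi_{i+1}(u_-)\phi^*_i(e_2).
\]
Hadamard's determinant inequality gives
\[
\phi_i(u_+)\phi_i(u_-)\cdot\phi_i^*(e_1)\phi_i^*(e_2)
\ge2|\det R_i|\cdot|\det R_i|^{-1}=2 .
\]
Moreover, $\phi_1(u_+)\phi_1^*(e_2)\ge|e_2^Tu_+|=1$, and likewise
$\phi_n(u_-)\phi_n^*(e_1)\ge1$. The product of all $2n-2$ block norms is therefore
at least $2^{n-2}/4^{n-1}$. Grouping the factors by rows shows that it is at most
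$d^2(d^2/4)^{n-2}$, where $d=d_\phi(A)$. Hence
$\delta_2(A)\ge2^{(n-4)/(2n-2)}$, which tends to $\sqrt2$.
\end{proof}

By Example~\ref{ex:closed}, $\delta(A)$ is obtained from eigenvalue computations if
$n=2$, or if $A$ is Hermitian with positive definite diagonal blocks. With three
block rows and indefinite diagonal blocks the situation is different. Blondel and
Tsitsiklis~\cite{BT} proved that no algorithm decides whether the set of all
products of two given rational matrices is bounded. Blondel and
Canterini~\cite{BC} proved this for matrices of the fixed order $47$.

\begin{theorem}\label{t:undec}
Consider symmetric block tridiagonal matrices with rational entries, nonsingular
diagonal blocks, $n=3$ and $m=96$. No algorithm decides whether such a matrix
satisfies the non-strict condition \eqref{eq:dom} for some submultiplicative norm.
No algorithm decides whether $d_\phi(A)\le1$ for some tuple $\phi$.
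\end{theorem}

\begin{proof}
Given $P_0,Q_0\in\mathbb Q^{47\times47}$, let $P=1\oplus P_0$, $Q=1\oplus Q_0$, and
\[
D=\begin{bmatrix}0&I\\I&0\end{bmatrix},\quad
C=\begin{bmatrix}0&I\\P&0\end{bmatrix},\quad
B=\begin{bmatrix}0&I\\Q&0\end{bmatrix},\quad
A=\begin{bmatrix}D&C^T&0\\C&2D&B\\0&B^T&D\end{bmatrix}.
\]
Then $J_{12}=I\oplus P^T$, $2J_{21}=P\oplus I$, $2J_{23}=Q\oplus I$ and
$J_{32}=I\oplus Q^T$. We show that each of the two properties holds if and only if
the products of $P_0$ and $Q_0$ are bounded.

If they are bounded, then so is the semigroup $\mathcal S$ generated by $I$ and the
four matrices just listed. In the norm $\sup_{M\in\mathcal S}\|Mx\|_2$ all four are
contractions, and both properties follow.

Conversely, either property implies $\|J_{21}J_{12}\|+\|J_{23}J_{32}\|\le1$, in the
given matrix norm or in the one induced by $\phi_2$. This means
$\|P\oplus P^T\|+\|Q\oplus Q^T\|\le2$. Both matrices have the eigenvalue $1$, so
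both have norm $1$, and their products are bounded.
\end{proof}

This proof does not apply to strict dominance. For the strict condition
$\delta(A)<1$, Example~\ref{ex:six} below rules out a test by finitely many
polynomial inequalities, already for $n=3$ and $m=2$.

\section{Minimal inclusion regions for eigenvalues}\label{s:eig}

Let $A$ be any matrix as in \eqref{eq:A}, and let $\Sigma$ be the set of all
eigenvalues of its diagonal blocks. For each tuple $\phi$, the eigenvalues of $A$
lie in $\Sigma\cup\{z\notin\Sigma:d_\phi(A-zI)\ge1\}$. This is the union of the sets
$G_i^{new}$ of~\cite[Section~3]{ELN}, formed with one norm per block row and with
$\Sigma$ included. The intersection over all tuples is the closed set
\[
G(A)=\Sigma\cup\{z\notin\Sigma:\ \delta(A-zI)\ge1\}.
\]
Below, the blocks $J_{ij}$ are those of $A-zI$.

For $m=1$, $G(A)$ is the minimal Gershgorin set. Varga~\cite{Varga65} showed that
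each of its boundary points becomes an eigenvalue after a change of the arguments
of the off-diagonal entries. For algebraically irreducible matrices with $m\ge2$
the opposite is true.

\begin{theorem}\label{t:phases}
Let $m\ge2$, let $z\notin\Sigma$ be a boundary point of $G(A)$, and suppose that
$A-zI$ is algebraically irreducible. Then $z$ is not an eigenvalue of any matrix
obtained from $A$ by multiplying the off-diagonal blocks by scalars $\zeta_{ij}$
with $|\zeta_{ij}|\le1$.
\end{theorem}

\begin{proof}
By continuity, $\delta(A-zI)=1$. We first show that this infimum is attained. Take
a minimizing sequence of tuples, each multiplied by a constant so that
$\max_i\max_{\|x\|_2=1}\phi_i(x)=1$. By the Arzel\`a--Ascoli theorem, along a
subsequence the norms converge to seminorms $\phi_i$, not all zero, and the block
norms converge to numbers $b_{ij}$. We have
\[
\phi_i(J_{ij}x)\le b_{ij}\phi_j(x),\qquad \sum_{j\ne i}b_{ij}\le1 .
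\]
If $\phi_j(x)=0$ for some $x\neq0$, then every $\phi_i$ vanishes on the vectors
$J_wx$, where $w$ is a walk from $i$ to $j$. These vectors span $\mathbb C^m$,
which is a contradiction. Thus all $\phi_i$ are norms.

Suppose that $z$ is an eigenvalue of the modified matrix. Then there are vectors
$x_1,\dots,x_n$, not all zero, with $x_i=\sum_{j\ne i}K_{ij}x_j$, where
$K_{ij}=-\zeta_{ij}J_{ij}$. Scale them and choose $r$ so that
$\max_j\phi_j(x_j)=\phi_r(x_r)=1$. Let $f$ be a linear functional with
$|f|\le\phi_r$ and $f(x_r)=1$. For every $\ell\ge1$,
\[
1=\sum_wf(K_wx_{e(w)}),\qquad |f(K_wx_{e(w)})|\le b_w,\qquad \sum_wb_w\le1,
\]
where $w$ runs through the walks of length $\ell$ starting at $r$, and $e(w)$ is
the end point of $w$. This forces $f(K_wx_{e(w)})=b_w$ for all these walks.

The functional $\chi(X)=f(Xx_r)$ thus satisfies $\chi(K_w)=b_w$ for every closed
walk $w$ at $r$. Consequently $\chi(K_uK_w)=\chi(K_u)\chi(K_w)$ for any two such
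walks. If $J_w\ne0$, then $b_w>0$, so $K_w$ is a nonzero multiple of $J_w$. The
$K_w$ therefore span $\mathbb C^{m\times m}$, and $\chi$ is multiplicative with
$\chi(I)=1$. For $m\ge2$ its kernel is a proper nonzero two-sided ideal of
$\mathbb C^{m\times m}$, which is impossible.
\end{proof}

Theorem~\ref{t:main} indicates which matrices to use instead. Let
$w=(i_1,i_2)\cdots(i_N,i_{N+1})$ with $i_{N+1}=i_1$ be a closed walk with edge
counts $N_{ij}$. For $\zeta\in\mathbb C$ define the block cyclic matrix
\[
A(w,\zeta)=\begin{bmatrix}
A_{i_1i_1}&\zeta B_1&&\\
&A_{i_2i_2}&\ddots&\\
&&\ddots&\zeta B_{N-1}\\
\zeta B_N&&&A_{i_Ni_N}
\end{bmatrix},\qquad
B_s=\frac{N_{i_s}}{N_{i_si_{s+1}}}\,A_{i_si_{s+1}} .
\]
Each of its block rows keeps one off-diagonal block from a block row of $A$. The
weights are such that every block $A_{ij}$ used by $w$ has average weight $1$ over
the $N_i$ block rows with $i_s=i$. Let $S(A)$ be the set of all eigenvalues of the
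matrices $A(w,\zeta)$, for all closed walks $w$ and all $|\zeta|\le1$.

\begin{theorem}\label{t:sharp}
Let $A$ be as in \eqref{eq:A}.
\begin{itemize}
\item[(a)] $S(A)\subseteq G(A)$.
\item[(b)] A point $z$ belongs to $G(A)$ if and only if $z\in S(A')$ for matrices
$A'$ that are arbitrarily close to $A$ and have the same diagonal blocks.
\item[(c)] If $n=2$, or if $A-z_0I$ is algebraically irreducible for some
$z_0\notin\Sigma$, then the boundary of $G(A)$ is contained in $\overline{S(A)}$.
\item[(d)] For Lebesgue almost every $A\in\mathbb C^{nm\times nm}$ we have
$G(A)=\overline{S(A)}$.
\end{itemize}
\end{theorem}

\begin{proof}
The choice $\zeta=0$ shows that $\Sigma\subseteq S(A)$. Let $z\notin\Sigma$.
Substituting the block equations of $(A(w,\zeta)-zI)x=0$ into one another, we see
that $z$ is an eigenvalue of $A(w,\zeta)$ if and only if $1$ is an eigenvalue of
$(-\zeta)^N\kappa(w)J_w$. Hence
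\begin{equation}\label{eq:S}
z\in S(A)\quad\Longleftrightarrow\quad
v_w(A-zI)\ge1\ \text{ for some closed walk $w$.}
\end{equation}
Together with \eqref{eq:main1} this proves (a).

In (b) we may assume $z\notin\Sigma$. The ``if'' part follows from (a) and
Corollary~\ref{c:cont}. Conversely, let $\delta(A-zI)\ge1$. Multiplying the
off-diagonal blocks by $1+\varepsilon$ multiplies $\delta(A-zI)$ by
$1+\varepsilon$. If $n\ge3$, a further arbitrarily small change of these blocks
gives algebraic irreducibility and keeps $\delta$ above $1$. For the resulting
matrix $A'$, Lemma~\ref{l:single} and \eqref{eq:S} give $z\in S(A')$.

For (c) consider $u(z)=\delta(A-zI)$ on $\mathbb C\setminus\Sigma$. By Vesentini's
theorem~\cite{Ves}, the logarithm of the spectral radius of an analytic matrix
function is subharmonic or identically $-\infty$. Thus each $v_\Gamma(A-zI)$ is
subharmonic in $z$. Their supremum $u$ is continuous, so it is subharmonic as well.
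Moreover, Lemma~\ref{l:single} applies to $A-zI$ for all but finitely many $z$.
Indeed, the determinants that certify algebraic irreducibility at $z_0$ are nonzero
rational functions of $z$.

Now let $z_1\in G(A)\setminus\overline{S(A)}$, and take an open disc about $z_1$
which does not meet $S(A)$. By \eqref{eq:S}, Lemma~\ref{l:single} and continuity,
$u\le1$ on this disc. Since $u(z_1)\ge1$, the maximum principle gives
\begin{equation}\label{eq:flat}
\delta(A-zI)=1\quad\text{for all $z$ near $z_1$.}
\end{equation}
Thus $z_1$ is an interior point of $G(A)$, which proves (c).

Almost every $A$ satisfies the hypothesis of (c), with $z_0=0$. If
$G(A)\neq\overline{S(A)}$ for such a matrix, then by \eqref{eq:flat} we have
$\delta(A-zI)=1$ for some $z$ with rational real and imaginary parts. For fixed $z$
this equation defines a Borel set of matrices. It has measure zero, because
$\delta(A-zI)$ is positively homogeneous of degree one in the off-diagonal blocks.
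A countable union of such sets has measure zero, and (d) follows.
\end{proof}

The hypothesis in (c) cannot be omitted. Let $A$ have zero diagonal blocks, and
take the matrices $J_{ij}$ of Example~\ref{ex:lists} as its off-diagonal blocks.
Then $S(A)$ is the closed unit disc, while $G(A)$ is a disc of radius at least
$\sqrt2$. We do not know whether the hypothesis in (c) always implies
$G(A)=\overline{S(A)}$.

For $m=1$, and for $n=2$, the set $G(A)$ is semialgebraic, i.e., it is described by
finitely many polynomial inequalities in the real and imaginary parts of $z$. We
conclude by showing that this fails in the smallest remaining case. A result of
the same kind for the joint spectral radius is due to Kozyakin~\cite{Koz90}.

\begin{example}\label{ex:six}{\rm
Let $n=3$, $m=2$, $E=e_1e_2^T$, and
\[
A=\begin{bmatrix}E&I-E&0\\ I&0&E^T\\ 0&(I-E)E^T&E\end{bmatrix}
=\left[\begin{array}{rr|rr|rr}
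0&1&1&-1&0&0\\ 0&0&0&1&0&0\\ \hline
1&0&0&0&0&0\\ 0&1&0&0&1&0\\ \hline
0&0&-1&0&0&1\\ 0&0&1&0&0&0
\end{array}\right].
\]
For $s>1$ and $x>0$ put $h(s)=\max_{k\in\mathbb N}ks^{-k}$ and
$g(x)=\inf_{s>1}(s+xh(s))$. We claim that
\begin{equation}\label{eq:six}
|z|^2\,\delta(A-zI)^2=g\big(|z-1|^2/|z|^2\big),\quad\text{for $z\neq0,1$.}
\end{equation}

Let $a=1/z-1$ and $U=I+aE$. The blocks $J_{ij}$ have the common factor $-1/z$,
which accounts for the factor $|z|^2$ in \eqref{eq:six}. After removing it we have
\[
J_{12}=U,\qquad J_{21}=I,\qquad J_{23}=E^T,\qquad J_{32}=UE^T .
\]
Thus $J_{21}J_{12}=U$ and $J_{23}J_{32}=aE^T=:V$. Since $V$ has rank one and
$e_1^TU^ke_2=ka$,
\begin{equation}\label{eq:prod}
\rho(U^{k_1}V\cdots U^{k_r}V)=k_1\cdots k_r\,|a|^{2r},
\quad\text{for $k_1,\dots,k_r\ge0$.}
\end{equation}
Given a tuple $\phi$, let $s$ and $q$ be the norms of $U$ and $V$ induced by
$\phi_2$. Then $s+q\le d_\phi^2$, and $k|a|^2\le s^kq$ for all $k$. Hence $s>1$ and
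$q\ge|a|^2h(s)$, which proves ``$\ge$'' in \eqref{eq:six}. Conversely, for $s>1$
put $q=|a|^2h(s)$ and $d=\sqrt{s+q}$. By \eqref{eq:prod} and $\rho(U)=1$, the numbers
\[
b_{12}=b_{32}=d,\qquad b_{21}=s/d,\qquad b_{23}=q/d,\qquad b_{13}=b_{31}=0
\]
satisfy the hypothesis of Lemma~\ref{l:norms}(a). All their row sums equal $d$,
which proves ``$\le$''.

The function $h$ is convex. At $s_k=1+1/k$ its maximum is attained exactly by the
terms $k$ and $k+1$. Its left and right derivatives there are $-k^2s_k^{-k}$ and
$-k^2s_k^{-k-1}$. Hence $s_k$ minimizes $s+xh(s)$ for all $x$ in the interval
$I_k=[\,s_k^k/k^2,\ s_k^{k+1}/k^2\,]$, and
\begin{equation}\label{eq:lines}
g(x)=s_k+ks_k^{-k}x,\quad\text{for $x\in I_k$.}
\end{equation}

Now use the coordinates $x=|z-1|^2/|z|^2$ and $y=|z|^2$. The numbers $x^{1/2}$ and
$y^{-1/2}$ are the distances from $1/z$ to $1$ and to $0$. So the open upper half
plane is mapped homeomorphically onto
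\[
\Omega=\{(x,y):\ x,y>0,\ \ |1-y^{-1/2}|<x^{1/2}<1+y^{-1/2}\}.
\]
By \eqref{eq:six}, the part of $G(A)$ in this half plane is mapped onto
$T=\{(x,y)\in\Omega:y\le g(x)\}$. For $k\ge2$ and $x\in I_k$ we have
$1<g(x)\le s_k^2$, and therefore
\[
0<1-g(x)^{-1/2}\le\frac1{k+1}<x^{1/2}\le\frac2k\le1 .
\]
Thus the segments \eqref{eq:lines} with $k\ge2$ lie in $\Omega$ and belong to the
boundary of $T$. In other words, for every $k\ge2$ the boundary of $G(A)$ contains
an arc of the quartic curve
\[
|z|^4=s_k|z|^2+ks_k^{-k}|z-1|^2 .
\]

If $G(A)$ were semialgebraic, then so would be $T$, by the Tarski--Seidenberg
theorem. The boundary of $T$ would then lie in the zero set of a nonzero
polynomial. Such a set cannot contain segments of infinitely many different lines.
Hence $G(A)$ is not semialgebraic. Restricting to the matrices $A-zI$ shows that
the set of all $6\times6$ matrices with $2\times2$ blocks and $\delta<1$ is not
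semialgebraic either.
}\end{example}

\end{document}
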